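# Finite-State Extremum Seeking without Time-Scale Separation for Totally Positive Cascades

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper shows that a four-state relay with no dwell clock, dither, or adaptation can optimize plants of unknown order, time constants, and delay. The plant is a unimodal map with bounded slope, placed between two cascades of stable monotone first-order stages and followed by a delay. Nonlinear finite cascades and linear infinite cascades, including diffusion, are covered. The relay stops when the output rises and reverses when the rise subsides. Its thresholds depend only on static slope, gain, and noise bounds. At every search speed and from every initial state, all but finitely many moves pass through the exact optimizer, and the parameter enters an explicit neighborhood of it. For strongly convex multivariable maps with linear dynamics of this type on the sensor side only, and with exact measurements, every positive speed and every ordered pair of positive thresholds give global practical convergence. A converse locates the limit of finite-state control. For quadratic maps followed by kernels that are totally positive of order $k$, a deterministic finite-state seeker with ultimate error bounded in terms of curvature and mean lag exists if and only if $k=\infty$.

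## 1. Introduction

Extremum-seeking control (ESC) optimizes the steady state of a plant from measurements taken while the plant is in motion. The standard guarantees make the controller slow relative to the plant, through a low probing frequency (Krstić and Wang, 2000; Tan et al., 2006) or a long waiting time (Teel and Popović, 2001). Without this separation, the classical loop can have stationary solutions unrelated to the optimum (Trollberg and Jacobsen, 2018).

Several methods relax the requirement. High-frequency designs treat Wiener–Hammerstein plants using structural information on the linear blocks (Moase and Manzie, 2012). Predictors compensate known delays and diffusion (Oliveira and Krstić, 2022). Jbara et al. (2026) admit unknown time-varying delays with a known bound, and Aminde et al. (2026) treat linear dynamics of unknown order by time scaling. Closest in spirit, Poveda and Teel (2017) replace a worst-case wait by an event that detects a settled output. In each case, some design parameter is selected according to the plant dynamics.

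Relay seekers, which date from Draper and Li (1951), face the same difficulty. The output keeps rising after a correct reversal and can provoke a false one. Kim (2026) analyzes a derivative-based relay for general locally stable nonlinear plants. That work proves local practical convergence when the speed is small and a dwell clock outlasts the plant recovery time. The question studied here is when a controller of comparable simplicity can dispense with both conditions.

The proposed relay replaces the dwell clock by a pause that the measured derivative terminates. The plant need not have settled when a pause ends, and a stop may be caused by a much earlier move. The proof therefore rests on counting. Each move consumes one pulse of the output derivative and produces at most one, and the cascades create none. Almost every move must then produce a pulse, which forces the motion to straddle the optimizer. Theorem 1 establishes this for one parameter, and Theorem 2 treats several parameters with sensor dynamics. Theorems 3 and 4 show that no finite order of total positivity supports such a result for any deterministic finite-state seeker.

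The counting adapts the variation-diminishing principle of Schoenberg (1951) and Karlin (1968), which also underlies the discrete Lyapunov functions of Mallet-Paret and Sell (1996). Grussler and Sepulchre (2022) develop this principle for linear systems, and Tong et al. (2025) apply it to relay oscillations. The argument also resembles token counting in self-stabilizing rings (Dijkstra, 1974). The contributions here are the relay, its global analysis, and the converse. The plant class does not contain that of Kim (2026): it allows delays and infinite order, but it requires a cascade structure, which the flow-rate reactor benchmark of that paper lacks.

Throughout, $\|\cdot\|$ is the Euclidean norm, $*$ is convolution, and $\log$ is the natural logarithm. Differential equations hold almost everywhere.

## 2. Cascade extremum-seeking problem

### 2.1. Plant and steady-state map

A cascade of length $n$, with input $x_0$ and output $x_n$, is a system

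$$\dot x_i=f_i(x_i,x_{i-1}),\qquad x_i\in\mathbb R,\quad i=1,\dots,n. \tag{1}$$

A cascade of length zero is the identity. The plant is

$$\theta\ \xrightarrow{\ \text{actuator cascade}\ }\ x,\qquad Q(x)\ \xrightarrow{\ \text{sensor cascade}\ }\ \zeta,\qquad y(t)=\zeta(t-D), \tag{2}$$

where $\theta$ is the tunable parameter and $D\ge0$. The initial states are arbitrary. So is $y$ on $[0,D]$, provided that $y$ is continuously differentiable. The plant *starts from rest* if $\theta$ is constant and all stages are at equilibrium for $t\le0$.

### 2.2. Assumptions

**Assumption 1 (Stable monotone stages).** The plant has at least one stage. Each $f_i$ is continuously differentiable on $\mathbb R^2$, and there are $T_i>0$ and $\gamma_i\ge1$ such that

$$\partial_1f_i\le-\frac1{T_i},\qquad \frac1{\gamma_i}\le-\frac{\partial_2f_i}{\partial_1f_i}\le1 . \tag{3}$$

The upper bound one is a normalization of the signals. A cascade has *lag* $\sum T_i$ and *gain spread* $\prod\gamma_i$. Write $(n_a,L_a,\gamma_a)$ and $(n_s,L_s,\gamma_s)$ for the length, lag, and spread of the two cascades. For the whole plant, set

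$$n:=n_a+n_s,\qquad L:=L_a+L_s,\qquad\gamma:=\gamma_a\gamma_s .$$

Linear stages with unit gain have $\gamma_i=1$. Multiplying any $f_i$ by a positive constant leaves $\gamma$ unchanged, so $\gamma$ carries no time-scale information.

The equation $f_i=0$ defines an equilibrium map $x_i=\varphi_i(x_{i-1})$ with slope in $[1/\gamma_i,1]$. Let $\varphi_a$ and $\varphi_s$ be the compositions along the two cascades. The steady-state performance map is $J=\varphi_s\circ Q\circ\varphi_a$.

**Assumption 2 (Unimodal map).** The derivative $Q'$ is $L_Q$-Lipschitz and has the sign of $x-x^\star$. There are $G>0$ and a nondecreasing function $\alpha$, positive on $(0,\infty)$, such that

$$\alpha(|x-x^\star|)\le|Q'(x)|\le G\qquad(x\in\mathbb R).$$

The minimizer of $J$ is then $\theta^\star=\varphi_a^{-1}(x^\star)$.

**Assumption 3 (Derivative measurement).** The controller receives $w=\dot y+\varepsilon$, where $\varepsilon$ is continuous and $\sup|\varepsilon|<\rho\delta$. Here $\rho>0$ is the search speed and $\delta>0$.

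Corollary 2 replaces $w$ by a sampled difference quotient.

## 3. Stop-and-reverse extremum seeker

The parameter obeys $\dot\theta=v$. Under a bounded matched rate perturbation, this identity can be enforced by the integral-sliding layer of Kim (2026, Proposition 1), whose proof also permits $v=0$.

### 3.1. Failure of a fixed dwell

The dwell relay of Kim (2026) uses $v=\pm\rho$. It reverses when $w>\rho h_g$ and at least $\tau$ time units have passed since the previous reversal. If the plant lag is underestimated, this relay can move uphill forever.

**Proposition 1 (Runaway of the dwell relay).** *Let the plant consist of $Q$, one linear sensor stage with time constant $T$, and a delay with $\tau<D\le2\tau-T\log2$. Suppose that $Q'=1$ on $[\theta(0),\infty)$, $0<h_g<1$, and $w=\dot y$. From rest with $v(0)=\rho$, the dwell relay gives $\theta(t)\to\infty$ for every $\rho>0$.*

*Proof.* While $\theta\ge\theta(0)$, one has $T\dot w=v(t-D)-w$ and $|w|\le\rho$. The first upward run lasts longer than $D$.

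Suppose that an upward run longer than $D$ ends at $t_0$. Then $w>\rho h_g$ on $(t_0,t_0+D]$, so the relay turns upward again at $t_0+\tau$. On $[t_0+2\tau,\,t_0+D+\tau]$,

$$w(t)\le\rho\bigl(2e^{-(t-t_0-D)/T}-1\bigr)\le0 .$$

The new upward run therefore also lasts longer than $D$. Each pair of runs increases $\theta$ by more than $\rho(D-\tau)$. ∎

This plant lies outside the hypotheses of Kim (2026), but it is covered by Theorem 1 below.

### 3.2. Four-state relay

Fix thresholds $0<h_0<h_1$. The controller stores a direction $\sigma\in\{-1,1\}$ and one of two modes:

- **Move:** apply $v=\rho\sigma$ until $w\ge\rho h_1$, then pause.
- **Pause:** apply $v=0$ until $w\le\rho h_0$, then replace $\sigma$ by $-\sigma$ and move.

The initial controller state is arbitrary. Since $|v|\le\rho$, the signal $w$ is uniformly continuous on bounded intervals. Switches therefore cannot accumulate, and solutions exist for all $t\ge0$. Denote the $j$th move by $[s_j,t_j)$. It *hits* if $\theta(t)=\theta^\star$ for some $t\in[s_j,t_j]$, and *misses* otherwise.

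Define

$$a:=h_0+\delta,\qquad b:=h_1-\delta,\qquad H:=4\gamma(h_1+\delta).$$

Let $\eta:=\alpha(b/(2L_Q))$; if $Q$ is convex, one may instead take $\eta:=b/2$. In either case, if $|Q'(x)|>b/2$, then $|Q'|\ge\eta$ at every point farther from $x^\star$ on the same side. The design conditions are

$$\delta<h_0,\qquad \gamma aG\le b\eta,\qquad \alpha(R)\ge H\ \text{ for some }R>0 . \tag{4}$$

They imply $b<H\le G$, $\eta\le G$, and $\gamma a\le b$. For any $R>0$, they are met by choosing $h_1$ small and then $h_0$ smaller, provided that $\delta$ is small enough. They involve no order, time constant, or delay.

## 4. Propagation through a cascade

In this section, $n$, $L$, and $\gamma$ refer to a single cascade.

### 4.1. Lag chains

A *lag chain* is a family of signals $p_0,\dots,p_n$, with $p_0$ piecewise continuous and the others locally absolutely continuous, such that

$$\dot p_i=r_i(t)\bigl(\kappa_i(t)p_{i-1}-p_i\bigr),\qquad r_i\ge\frac1{T_i},\qquad\frac1{\gamma_i}\le\kappa_i\le1 . \tag{5}$$

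Every solution of (1) generates two lag chains. Differentiating (1) shows that the rates $p_i=\dot x_i$ form one. The deviations $p_i=x_i-\bar x_i$ from any equilibrium form another, with the partial derivatives in (3) replaced by their averages along a segment.

The chain is *at rest* at $t_0$ if $p_i(t_0)=\kappa_i(t_0)p_{i-1}(t_0)$ for all $i$. When the plant starts from rest, both chains are at rest at every negative time.

### 4.2. Settling estimate

**Lemma 1 (Order-independent settling).** *Let $|p_i(t_0)|\le M$ for $1\le i\le n$, let $U\ge0$, and put $E(t):=e^{-(t-t_0)/(2L)}$, with $E:=0$ if $n=0$.*

1. *If $|p_0|\le U$ on $[t_0,t]$, then $|p_i(t)|\le\max\{U,M\}$ and $|p_i(t)|\le U+2ME(t)$ for all $i$.*
2. *If $p_0\ge U$ on $[t_0,t]$, then $p_n(t)\ge U/\gamma-2(U+M)E(t)$.*

*Proof.* Set $E_i:=E\prod_{l\le i}(1-T_l/(2L))^{-1}$. Since $\sum T_l/(2L)=1/2$, one has $E\le E_i\le2E$. Moreover,

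$$r_i(E_{i-1}-E_i)=-\frac{r_iT_i}{2L}E_i\le\dot E_i .$$

Scalar comparison and induction on $i$ give $|p_i|\le\max\{U,M\}$ and $|p_i|\le U+ME_i$ in the first case. In the second case they give $p_i\ge U/(\gamma_1\cdots\gamma_i)-(U+M)E_i$. ∎

### 4.3. Pulse tracing

Let $0\le A_0\le A_1$. An *$(A_0,A_1)$-train* of a signal $p$ consists of times $\tau_1<\dots<\tau_m$ and signs $\epsilon_j\in\{-1,1\}$ with two properties:

- $\epsilon_jp(\tau_j)>A_1$ for every $j$;
- if $\epsilon_{j-1}=\epsilon_j$, then $\epsilon_jp(\xi_j)<A_0$ at some *separator* $\xi_j\in(\tau_{j-1},\tau_j)$.

The pairs $(\tau_j,\epsilon_j)$ are its *pulses*.

**Lemma 2 (A cascade creates no pulses).** *Let $\gamma A_0\le A_1$, and let $p_n$ have an $(A_0,A_1)$-train of $m$ pulses in $[t_0,\infty)$. Then $p_0$ has a $(\gamma A_0,A_1)$-train with pulses $(\tau_j',\epsilon_j)$, $n<j\le m$, where $t_0\le\tau_j'\le\tau_j$. If the chain is at rest at $t_0$, this holds for $1\le j\le m$.*

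*Proof.* By induction, it suffices to treat $n=1$. Let $j\ge2$, and put $\xi_j:=\tau_{j-1}$ if $\epsilon_{j-1}\ne\epsilon_j$. In all cases,

$$\epsilon_jp_1(\xi_j)\le A_1<\epsilon_jp_1(\tau_j).$$

Integrate $\epsilon_j\dot p_1$ from the last time before $\tau_j$ at which $\epsilon_jp_1=A_1$. This gives $\tau_j'\in(\xi_j,\tau_j)$ at which (5) holds, $\epsilon_jp_1>A_1$, and $\epsilon_j\dot p_1>0$. At that time $\epsilon_j\kappa_1p_0>A_1$, and hence $\epsilon_jp_0>A_1$.

If $\epsilon_{j-1}=\epsilon_j$, the same argument applied to the descent gives $\xi_j'\in(\tau_{j-1},\xi_j)$ with $\epsilon_jp_1<A_0$ and $\epsilon_j\dot p_1<0$. There $\epsilon_jp_0<\gamma_1A_0$. Since $\tau_{j-1}'\le\tau_{j-1}<\xi_j'<\tau_j'$, these times are separators for the new train.

Finally, let the chain be at rest at $t_0$. If $\epsilon_1p_1(t_0)\le A_1$, construct $\tau_1'$ as above with $\xi_1:=t_0$. Otherwise $\epsilon_1p_0(t_0)>A_1$, and $\tau_1':=t_0$ serves. ∎

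## 5. Move counting and global practical convergence

### 5.1. One parameter

Write $u:=\frac{d}{dt}Q(x)$ for the rate entering the sensor cascade. The rates are *moderate* if

$$|\dot x_i|\le2\rho\ \text{ in the actuator cascade},\qquad|\dot x_i|\le3\rho G\ \text{ in the sensor cascade}. \tag{6}$$

Apply Lemma 1(1) first with $U=\rho$ and then with $U=2\rho G$. It shows that every solution reaches (6) in finite time and that (6) then persists. Define

$$B:=\gamma_aR+\rho\Bigl(D+5\gamma_aL_a+2L_s\log\frac{7G}{h_1}\Bigr),\qquad T_p:=D+2L\log\frac{12G}{h_0-\delta}. \tag{7}$$

Lemmas 3 and 4 assume Assumptions 1–3, conditions (4), and moderate initial rates.

**Lemma 3 (Durations).** *Every pause lasts at most $T_p$. No move carries $\theta$ away from $\theta^\star$ over a distance greater than $B$. In particular, there are infinitely many moves.*

*Proof.* Put $\bar h:=h_0-\delta$. During a pause, Lemma 1(1) gives $|\dot x|\le\rho\bar h/(2G)$ after time $2L_a\log(8G/\bar h)$. From then on $|u|\le\rho\bar h/2$, so $|\dot\zeta|\le\rho\bar h$ after a further time $2L_s\log(12G/\bar h)$. After the delay $D$, this gives $w<\rho h_0$.

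For the second claim, consider by symmetry a move with $v=\rho$ and a time $t_0$ in it with $\theta(t_0)\ge\theta^\star$. By (3) and (6), each actuator stage satisfies $|x_i-\varphi_i(x_{i-1})|\le2\rho T_i$. The maps $\varphi_i$ are 1-Lipschitz, so $|x-\varphi_a(\theta)|\le2\rho L_a$. While the move continues, this bound and Lemma 1(2) give

$$x-x^\star\ge\frac{\rho(t-t_0)}{\gamma_a}-2\rho L_a,\qquad \dot x\ge\frac\rho{\gamma_a}-6\rho\,e^{-(t-t_0)/(2L_a)} .$$

Note that $12\gamma_ae^{-5\gamma_a/2}\le1$. For $t-t_0\ge\gamma_a(R/\rho+5L_a)$, it follows that $x-x^\star\ge R$ and $\dot x\ge\rho/(2\gamma_a)$. Hence $u\ge\rho H/(2\gamma_a)$. A time $s$ after this inequality begins to hold, Lemma 1(2) and $H\le G$ give

$$\dot\zeta\ge2\rho(h_1+\delta)-7\rho G\,e^{-s/(2L_s)} . \tag{8}$$

The right-hand side is at least $\rho(h_1+\delta)$ once $s\ge2L_s\log(7G/h_1)$. After the delay $D$, this gives $w>\rho h_1$. The move therefore ends by $t_0+B/\rho$. ∎

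**Lemma 4 (Finitely many misses).** *Let $z$ be the number of moves that end by time $D$. At most $2z+3n+1$ moves miss. From rest, only the first move can miss.*

*Proof.* Fix a large $m$ and put $j_0:=z+n+1$. The pulses that end the moves are traced backward through the plant.

*Sensor cascade.* The switching rules give $\dot y(t_j)>\rho b$ and $\dot y(s_{j+1})<\rho a$. Thus $\dot\zeta$ has a $(\rho a,\rho b)$-train of positive pulses at the times $t_j-D$, $z<j\le m$. By Lemma 2, $u=Q'(x)\dot x$ has a $(\gamma_s\rho a,\rho b)$-train of positive pulses at times $\tau_j\le t_j$, $z+n_s<j\le m$.

*Static map.* Let $\epsilon_j$ be the sign of $x(\tau_j)-x^\star$. Since $u(\tau_j)>\rho b$ and $|\dot x|\le2\rho$,

$$\epsilon_j\dot x(\tau_j)>\frac{\rho b}{G},\qquad|Q'(x(\tau_j))|>\frac b2 .$$

Suppose that $\epsilon_{j-1}=\epsilon_j$, and let $\xi_j$ be the separator for $u$. Either $\epsilon_j\dot x\le0$ somewhere in $(\tau_{j-1},\xi_j]$, or $x$ moves away from $x^\star$ throughout this interval. In the second case, $\epsilon_jQ'(x(\xi_j))\ge\eta$, and so $\epsilon_j\dot x(\xi_j)<\gamma_s\rho a/\eta$. Hence the pulses $(\tau_j,\epsilon_j)$ form a $(\gamma_s\rho a/\eta,\ \rho b/G)$-train of $\dot x$.

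*Actuator cascade.* The middle condition in (4) permits another application of Lemma 2. It gives a train of $v$ with signs $\epsilon_j$, $j_0\le j\le m$, whose two levels lie in $(0,\rho)$. Pulse $j$ lies in a move of direction $\epsilon_j$; call its index $\pi(j)$. Consecutive pulses have opposite signs or a separator, so they lie in different moves. Pulse $j$ occurs no later than $t_j$. Thus $\pi$ is strictly increasing and $\pi(j)\le j$. Consequently,

$$\sum_{j=j_0}^{m-1}\bigl(\pi(j+1)-\pi(j)-1\bigr)\le j_0-1 .$$

At least $m-2j_0+1$ indices therefore satisfy $\pi(j+1)=\pi(j)+1$. Move directions alternate, so $\epsilon_{j+1}=-\epsilon_j$ at each such index.

*Crossings.* It follows that $x-x^\star$ changes sign at least $m-2j_0+1$ times on $[0,t_m]$. Apply Lemma 2 to an alternating $(0,0)$-train of the actuator deviations from the optimal equilibrium. Then $\theta-\theta^\star$ changes sign at least $m-2j_0+1-n_a$ times on $[0,t_m]$. Each change requires a hit in the direction of that change. These directions alternate, so the hits belong to distinct moves. At most $2j_0-1+n_a\le2z+3n+1$ of the first $m$ moves miss, for every large $m$.

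From rest, $z=0$ and Lemma 2 loses no pulses, so one may take $j_0=1$. Then $\pi(j)=j$, and there are $m-1$ distinct hits among the first $m$ moves. The earliest of them has the direction of the second move. They are therefore the moves $2,\dots,m$. ∎

**Theorem 1 (Global convergence at every speed).** *Let $\rho>0$, and suppose that Assumptions 1–3 and (4) hold.*

1. *From every initial condition, all but finitely many moves hit $\theta^\star$, and $|\theta(t)-\theta^\star|\le B$ after a finite time.*
2. *If the initial rates are moderate, put $N:=2z+3n+1$ and $d_0:=|\theta(0)-\theta^\star|$. Then $|\theta(t)-\theta^\star|\le\max\{d_0,B\}+NB$ for all $t\ge0$. The total time during which $|\theta-\theta^\star|>B$ is at most*
$$\frac{d_0+2NB}{\rho}+(N+1)T_p .$$
3. *From rest, every move after the first hits, and $|\theta(t)-\theta^\star|\le B$ for all $t\ge(d_0+2B)/\rho+T_p$.*

*Proof.* Suppose first that the rates are moderate, and put $e:=\max\{|\theta-\theta^\star|-B,0\}$. By Lemma 3, $e$ is nonincreasing during a hit and is zero at its end. A miss increases $e$ by at most $B$. By Lemma 4, $e\le e(0)+NB$, and the total variation of $e$ is at most $d_0+2NB$.

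While $e>0$, either $|\dot e|=\rho$ or the relay pauses. Such a pause is initial or follows a miss. This proves claim 2. After the hit that follows the last miss, $e$ remains zero. Claim 1 follows by moving the time origin to an instant at which (6) holds.

From rest, the first move either hits or leads away from $\theta^\star$, since otherwise the second move would miss. Thus $\theta^\star$ is reached by time $(d_0+2B)/\rho+T_p$. All later moves hit, which proves claim 3. ∎

**Remark 1 (Role of the plant time scale).** The lags and the delay enter the radius $B$, but not the convergence conditions. For example, take linear stages with unit gain, and let $Q'(x)$ be $x$ saturated at $\pm1$. The values $h_1=10^{-2}$, $h_0=3\times10^{-5}$, and $\delta=10^{-5}$ satisfy (4) for every such plant, with

$$B\le0.041+\rho(D+5L_a+13.2L_s).$$

The price is a wide hysteresis and a small noise allowance. Theorem 2 avoids this price for strongly convex maps without actuator dynamics.

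### 5.2. Several parameters

Let $\theta\in\mathbb R^d$ and $n_a=0$, so that $x=\theta$. The switching rules are unchanged, but successive moves cycle through the coordinate directions $e_1,-e_1,\dots,e_d,-e_d$. The controller has $4d$ states.

**Theorem 2 (Multivariable convergence).** *Let $n_a=0$, and let Assumptions 1 and 3 hold. Let $Q$ be $\mu$-strongly convex on $\mathbb R^d$ with $L_Q$-Lipschitz gradient. If $\delta<h_0$ and $\gamma a\le b$, then $\theta$ is bounded along every solution, and*

$$\limsup_{t\to\infty}\|\theta-\theta^\star\|\le C\Bigl[\frac{h_1}\mu+\rho D+\rho L\log\Bigl(2+\frac{\rho L_QL}{h_1}\Bigr)\Bigr], \tag{9}$$

*where $C$ depends only on $d$, $\gamma$, and $\chi:=L_Q/\mu$. For linear stages and exact measurements, this applies to every $\rho>0$ and every $0<h_0<h_1$.*

*Proof.* During a move, $u=\nabla Q\cdot v$ increases at least linearly. During a pause, $u=0$. By Lemma 1, every move and every pause ends.

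As in Lemma 4, $u$ has a $(\gamma\rho a,\rho b)$-train of $m-z-n$ positive pulses in $[0,t_m]$. Since $u$ increases along each move, these pulses lie in distinct moves. Hence all but $z+n$ moves end with a positive directional derivative. Call such moves *complete*.

Let $G\ge H$. Consider a time interval on which $\|\nabla Q\|\le G$ and the sensor rates are at most $3\rho G$ in magnitude. By strong convexity and (8), a move in this interval goes at most

$$\beta(G):=\frac H\mu+\rho\Bigl(D+2L\log\frac{7G}{h_1}\Bigr)$$

beyond the minimizer of $Q$ on its ray. Put $V:=Q-Q(\theta^\star)$. Since $\|\nabla Q\|^2\le2L_QV$, the function $\sqrt V$ is $\sqrt{L_Q/2}$-Lipschitz. During any move, it therefore exceeds its starting value by at most $\sqrt{L_Q/2}\,\beta$.

Now consider a cycle of $2d$ complete moves. The estimate below follows the usual analysis of cyclic coordinate descent (Beck and Tetruashvili, 2013). Let $\theta_{i-1}$ and $\theta_i$ be the points before and after the moves $\pm e_i$, and let $\hat\theta_i$ minimize $Q$ on their line. The second of these moves passes $\hat\theta_i$, so $\|\theta_i-\hat\theta_i\|\le\beta$. With $S:=\sum_i\|\hat\theta_i-\theta_{i-1}\|^2$,

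$$V(\theta_d)\le V(\theta_0)-\tfrac12\mu S+\tfrac12dL_Q\beta^2 .$$

Also $\partial_iQ(\hat\theta_i)=0$ and $\|\hat\theta_i-\theta_0\|^2\le2S+2d\beta^2$. Thus

$$2\mu V(\theta_0)\le\|\nabla Q(\theta_0)\|^2\le2dL_Q^2(S+d\beta^2).$$

Eliminating $S$ gives

$$V(\theta_d)\le\Bigl(1-\frac1{2d\chi^2}\Bigr)V(\theta_0)+dL_Q\beta^2 . \tag{10}$$

To prove boundedness, take $G$ larger than $H$, the initial gradient norm, and the initial sensor rate magnitudes divided by $\rho$. Until $\|\nabla Q\|$ first reaches $G$, Lemma 1(1) makes the preceding estimates valid. At most $z+n$ cycles contain an incomplete move. Hence $\sqrt V\le\sqrt{V(\theta(0))}+C'\beta(G)$ up to that time, with $C'$ independent of $G$. Since $\beta(G)=O(\log G)$, a sufficiently large $G$ is never reached.

Let $E_\infty<\infty$ be the left-hand side of (9). Eventually all moves are complete, and the estimates hold with $G=H+L_QE_\infty$. Inequality (10) and the bound within each move give

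$$E_\infty\le4d\chi^{3/2}\,\beta(H+L_QE_\infty).$$

Put $X:=L_QE_\infty/h_1$, $Y:=\rho L_QL/h_1$, and $Z:=\rho L_QD/h_1$. Since $H\le8\gamma h_1$,

$$X\le C_1\bigl(1+Z+Y+Y\log(1+X)\bigr),\qquad C_1=C_1(d,\gamma,\chi).$$

Substituting $\log(1+X)\le\log(1+2C_1Y)+X/(2C_1Y)$ proves (9). For linear stages and exact measurements, take $\gamma=1$ and $\delta$ small. ∎

### 5.3. Infinite-dimensional and sampled realizations

Consider the linear filters

$$\prod_{i\ge1}\frac1{1+T_is},\qquad T_i\ge0,\qquad\sum_iT_i<\infty . \tag{11}$$

They have lag $\sum T_i$ and gain spread one. An example is $1/\cosh\sqrt s$, the transfer function from the temperature at one end of a rod to that at its insulated end.

**Corollary 1 (Infinite cascades).** *Let both cascades be filters of the form (11), not both the identity, and let the past of $\theta$ be bounded and Lipschitz. Under their remaining hypotheses, claims 1 and 3 of Theorem 1 and Theorem 2 remain valid.*

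*Proof.* Let $g$ be the kernel of a filter with $T_1>0$, and let $g_l$ be the kernel of its first $l$ factors. Translating the first exponential kernel by $t$ changes it by at most $2t/T_1$ in $L^1$. Hence $\|g-g_l\|_1\le2T_1^{-1}\sum_{i>l}T_i\to0$.

For a filter started from rest, Lemma 1 therefore passes to the limit for the output, with $M$ any bound on the past input. A train involves finitely many strict inequalities, so it is also a train for a long truncation. Lemma 2 thus holds with no loss of pulses. Also $|x-\theta|\le\rho L_a$. The preceding proofs now apply from rest.

For a general past, fix $t_0\ge0$. Let $\tilde y$ be the output obtained by replacing $\theta(t)$ with $\theta(t_0)$ for $t\le t_0$. The kernels are integrable, so the resulting changes in $x$ and $\dot x$ tend to zero. The change in $u$ is bounded and tends to zero: in Theorem 1 this follows because $Q'$ is bounded and Lipschitz, and in Theorem 2 the change vanishes after $t_0$. Hence $\dot{\tilde y}-\dot y\to0$.

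After a finite time, $|w-\dot{\tilde y}|<\rho\delta$. Apply the proofs to the modified plant, which starts from rest, and include in $z$ all moves begun before that time. In the final step of Theorem 2, choose $t_0$ so late that $\|\nabla Q\|\le H+L_QE_\infty$ afterward. ∎

**Corollary 2 (Every sampling period).** *Let the relay switch only at multiples of $\Delta>0$, using*

$$w(t)=\frac{y(t)-y(t-\Delta)}\Delta+\varepsilon(t),\qquad\sup|\varepsilon|<\rho\delta .$$

*Theorems 1 and 2 and Corollary 1 remain valid, with $D$ replaced by $D+2\Delta$ in all bounds and in the definition of $z$.*

*Proof.* Each difference quotient equals $\dot y$ at an interior point of its sampling interval. These points are ordered and precede the corresponding switches, so they supply the required trains. A persistent bound on $\dot y$ covers a full sampling interval within time $2\Delta$. This adds at most $2\Delta$ to each duration estimate. ∎

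## 6. Necessity of total positivity

### 6.1. Kernels of finite order

A function $g$ is $\mathrm{PF}_k$ if

$$\det[g(x_i-y_j)]_{i,j=1}^r\ge0$$

for all $r\le k$, $x_1<\dots<x_r$, and $y_1<\dots<y_r$. It is $\mathrm{PF}_\infty$, or totally positive, if this holds for every $k$. For an impulse response, $\mathrm{PF}_1$ means a monotone step response, and $\mathrm{PF}_2$ adds log-concavity. Define

$$W_r[g](t):=\det\bigl[(-1)^jg^{(i+j)}(t)\bigr]_{i,j=0}^{r-1}.$$

Three classical facts are used.

- **(F1)** A probability density on $[0,\infty)$ is $\mathrm{PF}_\infty$ exactly when its Laplace transform is $e^{-Ds}$ times a product (11), with $D\ge0$ and $\sum T_i>0$ (Schoenberg, 1951).
- **(F2)** For $\nu\ge k-2$ and $\nu>0$, the function equal to $\sin^\nu t$ on $[0,\pi]$ and to zero elsewhere is $\mathrm{PF}_k$ (Schoenberg, 1955).
- **(F3)** If $g\in C^{2k}(\mathbb R)$ and $W_r[g]>0$ on $\mathbb R$ for all $r\le k$, then $g$ is $\mathrm{PF}_k$ (Karlin, 1968, Chapter 2).

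Fix a finite $k$. Let $g_0$ be the function in (F2) with $\nu=2k+3$, normalized to unit integral. It belongs to $C^{2k+2}(\mathbb R)$. Integration by parts shows that its Fourier transform satisfies

$$|\hat g_0(\omega)|\le\mathrm{const}\cdot|\omega|^{-2k-4}. \tag{12}$$

**Lemma 5 (Small perturbations preserve finite order).** *There is $\varepsilon_k>0$ such that $g_0+\phi$ is $\mathrm{PF}_k$ whenever $\phi$ has compact support in $(1,3)$ and $\|\phi\|_{C^{2k}}\le\varepsilon_k$.*

*Proof.* The quantity $W_r[g](x-y)$ equals $\det[\partial_x^i\partial_y^jg(x-y)]$. The sign of such a determinant is unchanged by positive factors depending on one variable, and by changes of either variable with positive derivative. For $|x|,|y|<\pi/2$,

$$\sin(x-y)=\cos x\cos y\,(\tan x-\tan y).$$

It therefore suffices to consider the kernel $(X-Y)^\nu$ with $X>Y$. Its determinant reduces to a Vandermonde determinant and equals

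$$(X-Y)^{r(\nu-r+1)}\prod_{i=0}^{r-1}\frac{i!\,\nu!}{(\nu-i)!}>0 .$$

Thus $W_r[g_0]>0$ on $(0,\pi)$ for $r\le k$. Choose $\varepsilon_k$ so that $W_r[g_0+\phi]>0$ on $[1,3]$ for all admissible $\phi$.

Let $\Gamma$ be a centered Gaussian density, and put $g_\Gamma:=\Gamma*g_0*\Gamma$. Two applications of the Cauchy–Binet formula give

$$W_r[g_\Gamma](x-y)=\iint\det[\partial_x^i\Gamma(x-s_l)]\,\det[g_0(s_l-t_m)]\,\det[\partial_y^j\Gamma(t_m-y)]\,ds\,dt,$$

where $s$ and $t$ range over increasing $r$-tuples. The outer factors are positive multiples of Vandermonde determinants. The middle factor is nonnegative by (F2). It is positive when each $s_l-t_l$ lies in $(0,\pi)$ and the pairs are widely separated. Hence $W_r[g_\Gamma]>0$ on $\mathbb R$.

It follows that $W_r[g_\Gamma+\phi]>0$ outside $[1,3]$. The same holds on $[1,3]$ when the variance is small, because $g_\Gamma\to g_0$ in $C^{2k}$. By (F3), $g_\Gamma+\phi$ is $\mathrm{PF}_k$. So is its pointwise limit $g_0+\phi$. ∎

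### 6.2. False periodic regimes

Let $\mathcal P_k(K,\Lambda)$ be the set of scalar plants

$$y=g*\bigl(K(\theta-c)^2+y_0\bigr),\qquad c,y_0\in\mathbb R, \tag{13}$$

where $g$ is a $\mathrm{PF}_k$ probability density on $[0,\infty)$ with mean at most $\Lambda$. The optimizer is $c$. Write $\hat f_j$ for the Fourier coefficients of a periodic function $f$.

**Theorem 3 (The same regime far from the optimum).** *Let $k<\infty$. Let $\theta$ and $y$ be continuous and $P$-periodic, put $q:=\theta^2$, and suppose that*

$$|\hat y_j|\le C_0|j|^{-2k-4}|\hat q_j|\qquad(j\ne0). \tag{14}$$

*Then there are $K,\Lambda>0$ such that, for every $A>0$, some plant in $\mathcal P_k(K,\Lambda)$ with optimizer $c\ge A$ maps $\theta$ exactly to $y$.*

*Proof.* First choose $c$ to avoid small divisors. For $j\ge1$ with $\hat q_j\ne0$, put $r_j:=2\hat\theta_j/\hat q_j$ and

$$\mathcal E_j:=\Bigl\{c\in[A,2A]:|1-cr_j|<\frac1{16j^2}\Bigr\}.$$

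If $\mathcal E_j$ is nonempty, then $|r_j|\ge1/(4A)$, so its diameter is at most $A/(2j^2)$. These sets have total measure at most $\pi^2A/12<A$. Choose $c\in[A,2A]$ outside all of them.

For $j\ne0$, the $j$th coefficient of $(\theta-c)^2$ is $\hat q_j-2c\hat\theta_j$. Define

$$m_j:=\frac{\hat y_j}{\hat q_j-2c\hat\theta_j}\quad\text{if }\hat q_j\ne0,\qquad m_j:=0\quad\text{otherwise}.$$

By (14), $m_j(\hat q_j-2c\hat\theta_j)=\hat y_j$ in both cases. Moreover, $|m_j|\le16C_0|j|^{-2k-2}$, uniformly in $A$.

Fix a smooth real function $\psi$ with compact support in $(1,3)$ whose integer translates sum to one. Then $\hat\psi(0)=1$, and $\hat\psi$ vanishes at the other integer multiples of $2\pi$. For a positive integer $\ell$, put

$$d_j:=\frac{m_j}K-\hat g_0(2\pi\ell j),\qquad\phi(t):=\psi(t)\sum_{j\ne0}d_je^{2\pi\mathrm i\ell jt}.$$

The function $\phi$ is real, has integral zero, and satisfies $\hat\phi(2\pi\ell j)=d_j$. By (12),

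$$\|\phi\|_{C^{2k}}\le C_2\bigl(\ell^{2k}/K+\ell^{-4}\bigr),$$

with $C_2$ independent of $A$, $\ell$, and $K$. Choose $\ell$, and then $K$, so that this is at most $\varepsilon_k$.

By Lemma 5,

$$g(t):=\frac1{\ell P}\,(g_0+\phi)\Bigl(\frac t{\ell P}\Bigr)$$

is a $\mathrm{PF}_k$ probability density. It is supported in $[0,\Lambda]$, where $\Lambda:=\pi\ell P$. Since $\hat g(2\pi j/P)=m_j/K$, the two sides of (13) have equal Fourier coefficients for $j\ne0$. The constant $y_0$ is chosen to match their means. ∎

Condition (14) holds whenever $y$ is the response to $\theta^2$ of a stable rational filter of relative degree at least $2k+4$. Any causal deterministic controller with a periodic regime on such a plant therefore has the same regime arbitrarily far from the optimum of a $\mathrm{PF}_k$ plant.

### 6.3. The boundary for finite-state control

A *finite-state seeker* has a sampling period $\Delta$, a speed unit $\rho$, and finitely many states. Each state commands a velocity in $\rho\mathbb Z$. At each sampling instant, the next state is a fixed but arbitrary function of the current state and a fixed finite number of recent exact samples of $\theta$ and $y$. This class includes sampled dwell relays and the relay of Corollary 2.

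Call a seeker *reliable at order $k$* if, for all $K,\Lambda>0$,

$$\sup\ \limsup_{t\to\infty}|\theta(t)-c|<\infty .$$

The supremum is over plants in $\mathcal P_k(K,\Lambda)$, bounded Lipschitz pasts of $\theta$, and initial controller states. The bound may depend on $K$ and $\Lambda$, but the controller may not.

**Theorem 4 (Total positivity is the boundary).** *A finite-state seeker that is reliable at order $k$ exists if and only if $k=\infty$. For $k=\infty$, four states suffice.*

*Proof.* For $k=\infty$, use the sampled relay with any $\rho>0$ and $0<h_0<h_1$. By (F1), each plant has a sensor filter (11) and a delay, with $L+D\le\Lambda$. Theorem 2 and Corollaries 1 and 2, with $\mu=L_Q=2K$, give the required bound.

Suppose that a seeker is reliable at a finite order $k$. Run it from rest at $\theta=0$ on the plant $y=g_0*\theta^2$, which lies in $\mathcal P_k(1,\pi)$. By reliability, $\theta$ is bounded. Its samples lie in $\rho\Delta\mathbb Z$, it is linear between samples, and $g_0$ has compact support. The controller state and finitely many recent samples of $\theta$ therefore determine the future, and they range over a finite set. The closed loop is eventually periodic.

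The resulting periodic pair satisfies (14), by (12). Theorem 3 supplies fixed $K$ and $\Lambda$, and plants in $\mathcal P_k(K,\Lambda)$ that produce the same pair with $c$ arbitrarily large. Start any of them with the periodic past and the corresponding controller state. The controller receives the same samples and repeats the same motion, so

$$\limsup_{t\to\infty}|\theta-c|\ge c-\max|\theta| .$$

This is unbounded as $c$ grows, which contradicts reliability. ∎

**Remark 2 (Scope of the converse).** Theorem 4 concerns the nested classes $\mathrm{PF}_k$. It does not say that every individual kernel outside $\mathrm{PF}_\infty$ defeats the relay. The false regimes are shown to exist, not to attract, and the curvature $K$ used to construct them may be large. Randomized controllers and controllers with unbounded memory are not excluded.

## 7. Conclusion

A four-state relay was shown to achieve global practical extremum seeking for a unimodal map between stable monotone cascades, with no information on order, time constants, or delay. Under static conditions on the thresholds and the measurement error, all but finitely many moves pass through the optimizer at every speed. The analysis extends to linear infinite cascades, to every sampling period, and to strongly convex multivariable maps with sensor dynamics.

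For quadratic maps with linear sensor dynamics, the $\mathrm{PF}_k$ hierarchy gives an exact boundary. Four states suffice under total positivity, while no deterministic finite-state seeker is reliable at any finite order. Multivariable plants with distinct actuator dynamics remain open.
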